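\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Collective Schedules that Are Good at Every Date:\\ the Price of Release Date and Deadline Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $v$ voters proposes an order for the same $n$ unit tasks, and one order must be chosen. Its backlog at a given date is the average number of tasks that a voter wanted finished by that date and that are still waiting. We ask how close a single schedule can be to the minimum backlog at all dates at once, and what changes if every task must stay between the earliest and the latest slot that the voters give it. The latter requirement is the release date and deadline consistency of Durand and Pascual, and their median rule, which has ratio $2$ at every date, violates it.

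Our main result is that every profile admits a schedule which meets this requirement, respects all unanimous precedences, and has ratio at most $2$ at every date. The proof uses a fixed point theorem, and we give a polynomial time algorithm when only one of the two consistency axioms is required. We also show that either axiom costs a factor of exactly $2-2/v$ on the total tardiness in the worst case, even for randomized rules. Without the axioms, the best ratio achievable at all dates is $2$ for deterministic rules and, in expectation, $3/2$ for randomized rules.
\end{abstract}

In the collective schedules problem~\cite{PRS18,DP22}, $v$ voters share $n$ tasks that will be executed one after the other. We consider unit tasks and \emph{Order Preferences}: every voter submits a permutation of the tasks, and a rule has to return one permutation. The usual measure of quality is the total tardiness, where the slot that a voter gives to a task is read as a due date. For unit tasks it is half of the Spearman footrule distance to the profile, and it can be minimized by solving an assignment problem.

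The total tardiness treats the slots as evenly spaced. Suppose, however, that the tasks are the topics of the next $n$ meetings of a council, and that the order is voted before the meetings are put in the calendar. Losing one slot may then mean a day or a whole summer. We would like a schedule that is good whatever the calendar turns out to be.

\medskip
\noindent{\bf Being good at every date.}
Call \emph{backlog} at date $y$ the average number of tasks that a voter puts in her first $y$ slots and that the returned schedule puts later. A schedule is $\rho$-approximate for all calendars exactly when, at each date, its backlog is at most $\rho$ times the smallest backlog possible at that date. We then call it \emph{uniformly $\rho$-approximate}. The notion is suggested by a proof of Durand and Pascual~\cite{DP24}. To show that the EMD rule, which sorts the tasks by median completion time, is $2$-approximate for the total tardiness, they bound the backlog date by date. Their argument in fact shows that EMD is uniformly $2$-approximate.

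\medskip
\noindent{\bf Inferred constraints.}
The same paper introduces two axioms. \emph{Release date consistency} forbids scheduling a task earlier than every voter does, and \emph{deadline consistency} forbids scheduling it later than every voter does. They matter when the voters know of time constraints that the scheduler does not see. All three rules studied in~\cite{DP24}, EMD included, violate both axioms, and the authors ask for a good rule that fulfills them. For one fixed calendar, the schedule of the best voter is a consistent $2$-approximation. For the uniform guarantee this does not work, as there are profiles in which every voter's schedule has ratio $\Omega(\sqrt n)$ at some date. Our question is thus the following: \emph{what is the best uniform ratio, and how much of it must be given up to obtain consistency?}

\medskip
\noindent{\bf Related work.}
Collective schedules were introduced by Pascual, Rzadca and Skowron~\cite{PRS18}. Axioms and complexity for tasks of different lengths are studied in~\cite{DP22,D26}. The work closest to ours is~\cite{DP24}, from which we take the model, the axioms and the decomposition of the tardiness by dates.

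In rank aggregation, Dwork et al.~\cite{DKNS01} minimize the footrule distance by a matching, and Fagin et al.~\cite{FKMSV04,FKMSV16} show that median ranks give constant factor approximations for full rankings and for top-$k$ lists. It is folklore that the best input ranking is a $2$-approximation. Carmel, Das and Nguyen~\cite{CDN26} obtain a ratio close to $1.75$ for the footrule in a massively parallel model, using medians of three voters. Distances with position weights are studied in~\cite{KV10,FMT12}. There the weights are given, whereas our rules do not know them.

The sets of $y$ tasks that minimize the backlog at date $y$ are the winning committees of size $y$ under Bloc voting. These committees need not be nested~\cite{S86,EFSS17}, and the uniform ratio measures what is lost by forcing them to be. Guarantees for all prefixes of a ranking have also been studied for proportionality~\cite{SLBPE17}, which is a different objective.

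Finally, our main result rounds a fractional perfect matching while controlling a family of cuts, as in the thin matching problem~\cite{ACR23,HO26}. That problem concerns all cuts. Haqi and Oveis Gharan~\cite{HO26} obtain polylogarithmic factors when any pair may be matched, and observe that a linear loss is unavoidable inside the support. We have only a chain of cuts, but each task must stay in the interval spanned by its support, and we look for the exact constant. We are not aware of an earlier constant bound on the uniform ratio of a deterministic consistent rule.

\medskip
\noindent{\bf Our results and map of the paper.}
Table~\ref{tab} lists the optimal ratios.
\begin{itemize}
\item Section~\ref{sec:prelim} gives the definitions and relates backlogs to calendars.
\item In Section~\ref{sec:free} no axiom is required. We show that no deterministic rule has a better uniform ratio than EMD. We then give a polynomial time randomized rule with uniform ratio $3/2$, which is optimal too.
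\item In Section~\ref{sec:price} we show that either consistency axiom costs a factor of exactly $2-2/v$, already for the total tardiness and for randomized rules. We also give a polynomial time deterministic rule with uniform ratio $2$ for either axiom alone.
\item Section~\ref{sec:both} contains the main result (Proposition~\ref{prop:main}): a deterministic rule can have uniform ratio $2$ while respecting all inferred release dates, deadlines and precedences. This is an existence result, and we do not know how to compute the schedule in polynomial time. We also show that no constant ratio is possible if each task must use a slot that some voter gave it.
\item Section~\ref{sec:conclusion} concludes with open questions.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& Total & \multicolumn{2}{c}{All dates at once}\\
Axioms required & tardiness & deterministic & randomized\\
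\midrule
None & $1$ & $2$ & $3/2$\\
One consistency axiom & $2$ & $2$ & $2$\\
Both, and unanimity & $2$ & $2^{*}$ & $2$\\
\bottomrule
\end{tabular}
\caption{Best possible ratios over all $n$ and $v$. Every entry except the starred one is attained by a polynomial time rule. The upper bounds given by the assignment problem, by EMD, and by the best or a random voter were known.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notations}

\noindent{\bf Profiles.}
There are $n\ge2$ unit tasks and $v\ge 2$ voters. Slot $s\in\{1,\dots,n\}$ runs from date $s-1$ to date $s$. A schedule $S$ is a bijection from tasks to slots, and $C_j(S)$ is the slot of task $j$. The preferred schedule of voter $i$ is $\V_i$.

We draw a voter $i$ uniformly at random and write $X_j=C_j(\V_i)$ and $F_j(y)=\Pr(X_j\le y)$. Note that $\sum_j F_j(y)=y$ for $y=0,\dots,n$. The \emph{median} $m_j$ of task $j$ is the smallest $y$ with $F_j(y)\ge1/2$. Its \emph{window} is $W_j=\{e_j,\dots,d_j\}$, where $e_j=\min_i C_j(\V_i)$ and $d_j=\max_i C_j(\V_i)$.

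\medskip
\noindent{\bf Axioms.}
Following~\cite{DP24}, a schedule $S$ fulfills
\begin{itemize}
\item \emph{release date consistency} if $C_j(S)\ge e_j$ for all $j$;
\item \emph{deadline consistency} if $C_j(S)\le d_j$ for all $j$;
\item \emph{temporal unanimity} if $C_j(S)=d_j$ whenever $e_j=d_j$;
\item \emph{unanimity} if $j$ precedes $j'$ in $S$ whenever it does so for all voters.
\end{itemize}
The first two axioms together imply the third. A rule fulfills an axiom if every schedule that it may return does.

\medskip
\noindent{\bf Backlog.}
The backlog of $S$ at date $y\in\{1,\dots,n-1\}$ is
\begin{equation}\label{eq:k}
k_y(S)=\sum_{j:\,C_j(S)>y}F_j(y)=\sum_{j:\,C_j(S)\le y}\bigl(1-F_j(y)\bigr).
\end{equation}
The two sums agree because $\sum_jF_j(y)=y$. This is the quantity $k_y$ of~\cite{DP24}, divided by $v$. Its minimum over all schedules, denoted by $\OPT_y$, is reached by starting with $y$ tasks of largest $F_j(y)$.

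\begin{definition}
A rule, possibly randomized, is \emph{uniformly $\rho$-approximate} if, for every profile and every date $y$, its output $S$ satisfies $\E\,k_y(S)\le\rho\,\OPT_y$.
\end{definition}

A \emph{calendar} is a nondecreasing function $h$ that gives the real time of each slot. The average tardiness of $S$ under $h$ is
\[
T_h(S)=\sum_j\E\max\bigl(0,\,h(C_j(S))-h(X_j)\bigr)=\sum_{y=1}^{n-1}\bigl(h(y+1)-h(y)\bigr)\,k_y(S).
\]
For $h(s)=s$ we get the total tardiness divided by $v$, which we denote by $T(S)$. A calendar with a single jump isolates a single date. Hence a rule is uniformly $\rho$-approximate if and only if it is $\rho$-approximate for $T_h$ for every fixed $h$. The same holds for the position weighted footrule $\sum_j\E|h(C_j(S))-h(X_j)|$, which equals $2T_h(S)$ by~\eqref{eq:k}. By~\eqref{eq:k} again, reversing time preserves backlogs. It also exchanges the two consistency axioms.

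\subsection{Two basic properties}

For two slots $s$ and $s'$, let $\delta_y(s,s')$ be $1$ if exactly one of them is at most $y$, and $0$ otherwise. Adding the two sums in~\eqref{eq:k} gives
\begin{equation}\label{eq:sym}
2k_y(S)=\sum_j\E\,\delta_y(C_j(S),X_j).
\end{equation}
We set
\[
\mu_j(y)=\min\bigl(F_j(y),1-F_j(y)\bigr)=\E\,\delta_y(m_j,X_j),\qquad M_y=\sum_j\mu_j(y).
\]

\begin{lemma}\label{lem:M}
For every date $y$, we have $M_y\le 2\,\OPT_y$.
\end{lemma}
\begin{proof}
For any schedule, the term of task $j$ in~\eqref{eq:sym} is $F_j(y)$ or $1-F_j(y)$.
\end{proof}

The next lemma is the exchange argument of~\cite{DP22,DP24}, applied to each date.

\begin{lemma}\label{lem:unanimity}
Any schedule can be changed in polynomial time into one that fulfills unanimity, without increasing any backlog. Each consistency axiom that held before the change still holds after it.
\end{lemma}
\begin{proof}
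Suppose that all voters put $j$ before $j'$ while $C_{j'}(S)<C_j(S)$, and swap the two tasks. Each backlog changes by $0$ or by $F_{j'}(y)-F_j(y)\le0$. Since $e_j<e_{j'}$ and $d_j<d_{j'}$, each consistency axiom is preserved. The number of pairs ordered differently than in $\V_1$ decreases, so there are fewer than $n^2$ swaps.
\end{proof}

\section{Scheduling tasks without constraints}\label{sec:free}

We first show that the uniform ratio of EMD can only be improved by randomizing.

\begin{prop}\label{prop:lower}
No deterministic rule is uniformly $\rho$-approximate with $\rho<2$. No randomized rule is uniformly $\rho$-approximate with $\rho<3/2$.
\end{prop}
\begin{proof}
Let $n\ge3$ and $v=2(n-1)$. For each cyclic shift of $(2,\dots,n)$ we create two voters: one puts task $1$ before this sequence and the other puts it after. Then $k_1(S)=1/2$ if task $1$ is first in $S$, and $k_1(S)=1-1/v$ otherwise. Likewise, $k_{n-1}(S)=1/2$ if task $1$ is last, and $k_{n-1}(S)=1-1/v$ otherwise.

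Task $1$ cannot be both first and last, so every schedule has ratio $2-2/v$ at one of these two dates. Moreover, its two ratios have average at least $3/2-1/v$, and this remains true in expectation. We conclude by letting $n$ grow.
\end{proof}

We now define the \emph{quadratic rule}. It strengthens the majorities of the profile, and then rescales time so that one task is completed per slot. Let
\[
g(q)=\frac{q^2}{q^2+(1-q)^2}.
\]
This increasing bijection of $[0,1]$ is the ``proportional to squares'' lottery on two alternatives (see~\cite{AP17}). Set $H_j(y)=g(F_j(y))$ for $y=0,\dots,n$, and extend $H_j$ linearly between integers. The sum $\sum_jH_j$ is continuous and nondecreasing from $0$ to $n$. For $y=0,\dots,n$, let $t_y$ be the first point at which it equals $y$, and let $G_j(y)=H_j(t_y)$.

Each $G_j$ is nondecreasing from $0$ to $1$, and $\sum_jG_j(y)=y$. The matrix with entries $G_j(s)-G_j(s-1)$ is therefore doubly stochastic. The rule writes it as a convex combination of permutation matrices, which takes polynomial time by the Birkhoff--von Neumann algorithm, and draws $S$ accordingly. Thus $\Pr(C_j(S)\le y)=G_j(y)$.

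\begin{prop}\label{prop:quadratic}
The quadratic rule is uniformly $3/2$-approximate.
\end{prop}
\begin{proof}
Since $2q(1-q)\le q^2+(1-q)^2$, we have
\[
q\,(1-g(q))\le\min\Bigl(q,\frac{1-q}2\Bigr),\qquad (1-q)\,g(q)\le\min\Bigl(1-q,\frac q2\Bigr).
\]
Fix $y$, and write $F_j$ and $G_j$ for the values at $y$. Let $O$ be the set of the first $y$ tasks of a schedule minimizing $k_y$, so that $\OPT_y=\sum_{j\notin O}F_j=\sum_{j\in O}(1-F_j)$.

If $t_y\ge y$, then $G_j\ge g(F_j)$ for all $j$, and the first sum in~\eqref{eq:k} gives
\[
\E\,k_y(S)=\sum_jF_j(1-G_j)\le\sum_{j\notin O}F_j+\frac12\sum_{j\in O}(1-F_j)=\frac32\OPT_y .
\]
If $t_y<y$, then $G_j\le g(F_j)$ for all $j$, and the second sum gives
\[
\E\,k_y(S)=\sum_j(1-F_j)G_j\le\sum_{j\in O}(1-F_j)+\frac12\sum_{j\notin O}F_j=\frac32\OPT_y .\qedhere
\]
\end{proof}

By Lemma~\ref{lem:unanimity}, the ratio $3/2$ is compatible with unanimity. The next section shows that it is compatible with neither consistency axiom.

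\section{Release date or deadline consistency}\label{sec:price}

\subsection{The price of consistency}

Durand and Pascual~\cite{DP24} give a profile in which deadline consistency raises the total deviation from $54$ to $56$. The loss can be much larger: in the worst case, a consistent rule does no better than copying a voter.

\begin{prop}\label{prop:price}
Fix $v\ge2$, and consider a rule, possibly randomized, that fulfills release date consistency, or deadline consistency, or both unanimity and temporal unanimity. Its worst case ratio for the total tardiness on profiles with $v$ voters is at least $2-2/v$. Conversely, returning the schedule of a random voter fulfills all four axioms and is uniformly $(2-2/v)$-approximate.
\end{prop}
\begin{proof}
Take $n=2v+L+1$ tasks $b_1,\dots,b_v$, $c_1,\dots,c_v$ and $z_0,\dots,z_L$. The schedule of voter $i$ is
\[
(\text{the $b$ tasks except }b_i)\prec c_i\prec z_1\prec\dots\prec z_L\prec(\text{the $c$ tasks except }c_i)\prec z_0\prec b_i .
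\]
Only $b$ tasks have $d_j=n$, so a deadline consistent schedule ends with a $b$ task. So does a schedule that fulfills both unanimity axioms, since it has $z_0$ in slot $n-1$, after all the $c$ tasks and all the other $z$ tasks.

Consider a date $y$ with $v\le y\le v+L$. The value $F_j(y)$ is $1$ for $z_1,\dots,z_{y-v}$, it is $1-1/v$ for the $b$ tasks and $1/v$ for the $c$ tasks, and it is $0$ for the remaining tasks. If $S$ ends with a $b$ task, then
\[
k_y(S)=y-\sum_{j:\,C_j(S)\le y}F_j(y)\ \ge\ y-\Bigl((y-v)+(v-1)\bigl(1-\tfrac1v\bigr)+\tfrac1v\Bigr)=2-\frac2v .
\]
Hence $T(S)\ge(L+1)(2-2/v)$. Now let $S^*$ start with all the $b$ tasks, followed by $z_1,\dots,z_L$. At the same dates, $k_y(S^*)=1$. At each of the $2v-1$ other dates, $k_y(S^*)\le\min(y,n-y)\le v$. Hence $T(S^*)\le L+1+2v^2$, and the lower bound follows by letting $L$ grow. For release date consistency we reverse the profile.

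The converse is the usual bound for a random voter. Each $\mu_j(y)$ is $0$ or at least $1/v$, so the expected backlog is
\[
\sum_j\mu_j(y)\bigl(1-\mu_j(y)\bigr)\le(1-1/v)M_y\le(2-2/v)\OPT_y.\qedhere
\]
\end{proof}

In particular, for the total tardiness the schedule of the best voter attains the ratio $2-2/v$ deterministically.

\subsection{A polynomial time rule for one axiom}

The \emph{backward EMD rule} fills the slots from the last to the first, as in Lawler's algorithm~\cite{L73}. Slot $s$ receives a task of largest median among the unscheduled tasks with $d_j\ge s$. Such a task exists, because the last $n-s+1$ tasks of $\V_1$ have $d_j\ge s$ and only $n-s$ tasks have been scheduled.

\begin{prop}\label{prop:backward}
The backward EMD rule fulfills deadline consistency and is uniformly $2$-approximate.
\end{prop}
\begin{proof}
Deadline consistency holds by construction. Fix a date $y$. Let $A$ be the set of tasks with $m_j\le y$, let $B$ be its complement, and let $A'$ be the set of tasks of $A$ scheduled after date $y$. We claim that $|A'|\le\sum_{j\in A}(1-F_j(y))$.

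Assume that $A'\neq\emptyset$, let $s>y$ be the first slot used by $A'$, and let $B'=\{j\in B:d_j\ge s\}$. The rule gave slot $s$ to a task of $A$, so all the tasks of $B'$ were already scheduled at that step. The slots $s,\dots,n$ thus contain exactly $A'\cup B'$, and
\[
|A'|+|B'|=n-s+1=\sum_j\Pr(X_j\ge s)\le\sum_{j\in A}(1-F_j(y))+|B'| .
\]
This proves the claim. It follows that $k_y(S)\le|A'|+\sum_{j\in B}F_j(y)\le M_y$, and we apply Lemma~\ref{lem:M}.
\end{proof}

Reversing time and using Lemma~\ref{lem:unanimity}, we get the following.

\begin{corol}
For each of the two consistency axioms, there is a deterministic polynomial time rule that fulfills this axiom and unanimity, and is uniformly $2$-approximate.
\end{corol}

\section{Release date and deadline consistency}\label{sec:both}

\subsection{A consistent schedule that is good at every date}

\begin{prop}\label{prop:main}
For every profile of Order Preferences over unit tasks, there is a schedule $S$ that fulfills release date consistency, deadline consistency and unanimity, and such that
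\[
k_y(S)\le M_y\le2\,\OPT_y\qquad\text{for every date }y .
\]
\end{prop}

With windows bounded on both sides, making room for one task may require moving a second task forward, a third one further backward, and so on. Such a sequence can cross the same date many times. We have to show that the voters then cross this date many times too.

To do so, we attach a bonus to each slot. The bonuses define sequences of this kind, which we call spirals (Lemma~\ref{lem:spiral}). A slot is safe for a task if it satisfies one inequality per spiral, and these inequalities add up over the tasks to the bound that we want. We show that every task always has a safe slot (Lemma~\ref{lem:safe}), and that for suitable bonuses the safe slots can be chosen distinct (Lemma~\ref{lem:fixed}).

\medskip
\noindent{\bf Cuts and arcs.}
We view the slots as the points $1,\dots,n$ of the real line, and date $y$ as the point $y+\frac12$, called a \emph{cut}. The cuts $\frac12$ and $n+\frac12$ are \emph{terminal}, and the others are \emph{inner}. An inner cut $a$ lies between the slots $a^-=a-\frac12$ and $a^+=a+\frac12$.

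Let $\varphi\in\mathbb R^n$ be a vector of bonuses. For a real $t$ and a slot $s$, let
\[
f_t(s)=\varphi(s)+ts .
\]
When $s<s'$, the difference $f_t(s')-f_t(s)$ is strictly increasing in $t$.

\begin{definition}
Let $a$ be an inner cut and $b$ another cut. We say that $a\to b$ is an \emph{arc} in the following two cases.
\begin{itemize}
\item \emph{Forward arc:} $a<b$, every slot $s\in(a,b)$ has $f_a(s)\le f_a(a^-)$, and either $b$ is terminal or $f_a(a^-)\le f_a(b^+)$.
\item \emph{Backward arc:} $b<a$, every slot $s\in(b,a)$ has $f_a(s)\le f_a(a^+)$, and either $b$ is terminal or $f_a(a^+)\le f_a(b^-)$.
\end{itemize}
The arc \emph{covers} the slots between $a$ and $b$, and \emph{misses} the others. A \emph{spiral} from an inner cut $\theta$ is a path of arcs $\theta=\tau_0\to\tau_1\to\dots\to\tau_K$ with $\tau_K$ terminal. The \emph{level} $\lambda(s)$ of a slot $s$ in this spiral is the number of its arcs that miss $s$.
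\end{definition}

These notions are symmetric under the reflection $x\mapsto n+1-x$ of the line. Indeed, if the image of slot $s$ receives the bonus $\varphi(s)+(n+1)s$, the reflection changes $f_t(s)$ only by a term that does not depend on $s$. Each statement below therefore has a mirror image.

\begin{lemma}\label{lem:spiral}
Let $a\to b$ be a forward arc with $b$ inner.
\begin{enumerate}
\item[(i)] For all $t>a$ and all slots $s$ with $a^-\le s\le b^-$, we have $f_t(s)<f_t(b^+)$.
\item[(ii)] Every arc $b\to c$ satisfies $c<a$.
\end{enumerate}
The mirror statements hold for backward arcs. Moreover, there is a spiral from every inner cut.
\end{lemma}
\begin{proof}
The slots in (i) satisfy $f_a(s)\le f_a(b^+)$ and $s<b^+$, so the inequality is strict for $t>a$. For (ii), a forward arc from $b$ would require $f_b(b^+)\le f_b(b^-)$, and a backward arc $b\to c$ with $c\ge a$ would require $f_b(b^+)\le f_b(c^-)$. Both contradict (i) with $t=b$.

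Every inner cut $a$ has an outgoing arc. By symmetry, assume that $f_a(a^+)\le f_a(a^-)$. Let $b^+$ be the first slot after $a$ with $f_a(b^+)>f_a(a^-)$, and let $b=n+\frac12$ if there is none. Then $a\to b$ is a forward arc. By (ii) and its mirror image, the arcs of a path alternate in direction and cover strictly increasing intervals. Following arcs thus leads to a terminal cut.
\end{proof}

In particular, in a spiral from $\theta$, forward arcs go from a cut $\le\theta$ to a cut $>\theta$, and backward arcs go from a cut $\ge\theta$ to a cut $<\theta$ (see Figure~\ref{fig}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\draw (0,0)--(12,0);
\foreach \x/\l in {1.5/a_1,3.5/a_0,5.2/\theta,6.6/\tau_1,9.5/b_1,12/b_2}{
  \draw (\x,0.1)--(\x,-0.1);
  \draw[dotted] (\x,-0.1)--(\x,-1.5);
  \node at (\x,-1.75) {$\l$};}
\fill (8,0) circle (1.6pt) node[below] {$m$};
\draw[->] (5.2,0.1) .. controls (5.4,0.6) and (6.4,0.6) .. (6.6,0.1);
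\draw[->] (6.6,-0.1) .. controls (6.2,-0.8) and (3.9,-0.8) .. (3.5,-0.1);
\draw[->] (3.5,0.1) .. controls (4.2,1.2) and (8.8,1.2) .. (9.5,0.1);
\draw[->] (9.5,-0.1) .. controls (8.8,-1.5) and (2.2,-1.5) .. (1.5,-0.1);
\draw[->] (1.5,0.1) .. controls (2.5,1.9) and (11,1.9) .. (12,0.1);
\node at (-0.6,-2.35) {level};
\foreach \x/\l in {0.75/5,2.5/3,4.35/1,5.9/0,8/2,10.75/4}{\node at (\x,-2.35) {$\l$};}
\end{tikzpicture}
\caption{A spiral from $\theta$ and the levels of the slots. The cuts are named as in the proof of Lemma~\ref{lem:safe}, for a task of median $m$.}
\label{fig}
\end{figure}

\begin{definition}
A slot $s\in W_j$ is \emph{safe} for task $j$ under $\varphi$ if, for every date $y\in\{1,\dots,n-1\}$ and every spiral from $y+\frac12$, the levels $\lambda$ of this spiral satisfy
\begin{equation}\label{eq:safe}
\E\,\delta_y(s,X_j)-2\mu_j(y)\ \le\ \lambda(s)-\E\,\lambda(X_j).
\end{equation}
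\end{definition}

\begin{lemma}\label{lem:safe}
For every $\varphi$, every task $j$ has a safe slot $s$ with $\varphi(s)\ge\max_{w\in W_j}\varphi(w)-2n^2$.
\end{lemma}
\begin{proof}
We drop the index $j$. About the median we only use that $m\in W$, $\Pr(X<m)\le1/2$ and $\Pr(X>m)\le1/2$, so the mirror symmetry is preserved.

There are two candidates: a slot $s_L$ maximizing $f_m$ on $\{e,\dots,m\}$, and a slot $s_R$ maximizing $f_m$ on $\{m,\dots,d\}$. Lemma~\ref{lem:spiral}(i) with $t=m$ and its mirror image give
\begin{equation}\label{eq:beyond}
\begin{aligned}
s_R&>b&&\text{for every arc $a\to b$ with } a<m<b<d,\\
s_L&<a&&\text{for every arc $b\to a$ with } e<a<m<b.
\end{aligned}
\end{equation}
We call \emph{obstacle to $s_L$} a path of two arcs $a\to b\to c$ such that
\[
a<m<b<d,\qquad c<e,\qquad\text{and}\qquad \bigl[\,s_L>a\ \text{ or }\ \Pr(X<a)<\Pr(X>b)\,\bigr].
\]
Symmetrically, an \emph{obstacle to $s_R$} is a path $b'\to a'\to c'$ such that
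\[
e<a'<m<b',\qquad c'>d,\qquad\text{and}\qquad \bigl[\,s_R<b'\ \text{ or }\ \Pr(X>b')<\Pr(X<a')\,\bigr].
\]

\medskip
\noindent\emph{Step 1: a candidate without an obstacle is safe.}
Fix a spiral $\tau_0\to\dots\to\tau_K$ from $\theta=y+\frac12$. As we treat both candidates, we may assume by symmetry that $\theta<m$. Write $\delta=\delta_y$ and $\mu=\mu_j(y)=\Pr(X<\theta)$, and let $\ell=\lambda(m)$. Define
\[
N(s)=\tfrac12\bigl(\lambda(s)-\ell-\delta(s,m)\bigr).
\]
We have $\E\,\delta(s,X)=\mu+(1-2\mu)\,\delta(s,m)$ and $\lambda(s)-\E\lambda(X)=2N(s)+\delta(s,m)-2\E N(X)-\mu$. Inequality~\eqref{eq:safe} is therefore equivalent to
\begin{equation}\label{eq:N}
\E\,N(X)\le N(s)+\mu\,\delta(s,m).
\end{equation}

The first $\ell$ arcs miss $m$, so they lie to its left, and all the later arcs cover $m$. If $\ell\ge1$, the arc $\tau_{\ell-1}\to\tau_\ell$ is backward. Indeed, a forward arc ending before $m$ is followed by a backward arc that misses $m$ too. We can thus write the part of the spiral that starts at $\tau_\ell$, which may have no arc, as
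\[
a_0\to b_1\to a_1\to b_2\to\cdots,\qquad\text{with}\quad\dots<a_1<a_0\le\theta<m<b_1<b_2<\cdots .
\]
Let $\alpha(s)=|\{i\ge1:s<a_i\}|$ and $\beta(s)=|\{i\ge1:s>b_i\}|$. A cut counted by $\alpha(s)$ or $\beta(s)$ is inner, so it belongs to two arcs of the spiral, and both miss $s$. We distinguish three ranges of slots.
\begin{itemize}
\item If $s\ge m$, then $\lambda(s)=\ell+2\beta(s)$ and $\delta(s,m)=0$. Hence $N(s)=\beta(s)$.
\item If $s<a_0$, the arc $a_0\to b_1$ exists and misses $s$. Then $\lambda(s)=\ell+1+2\alpha(s)$ and $\delta(s,m)=1$. Hence $N(s)=\alpha(s)$.
\item If $a_0<s<m$, then $\lambda(s)\le\ell$, and so $N(s)\le0$. Equality holds unless $\ell\ge1$ and $s$ is covered by the arc $\tau_{\ell-1}\to a_0$.
\end{itemize}
The exception in the third range does not concern $s_L$. Otherwise, with $\tau=\tau_{\ell-1}$, we would have $s_L<\tau^+\le m$ and $f_\tau(s_L)\le f_\tau(\tau^+)$. Since $m>\tau$, this gives $f_m(s_L)<f_m(\tau^+)$, against the choice of $s_L$.

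Therefore $N\le\alpha+\beta$, with equality at $s_L$ and at $s_R$. Let $p=\alpha(e)$ and $q=\beta(d)$. By~\eqref{eq:beyond}, we have $N(s_L)=p$ and $N(s_R)=q$. Since $e\le X\le d$,
\begin{equation}\label{eq:EN}
\E\,N(X)\le\sum_{i=1}^p\Pr(X<a_i)+\sum_{i=1}^q\Pr(X>b_i).
\end{equation}
Each of these $p+q$ terms is at most $1/2$. In addition, $\Pr(X<a_i)\le\mu$ for all $i\ge0$.

Assume that $s_R$ has no obstacle. If $p>q$, then $a_p>e$ and $b_p>d\ge s_R$, so $b_p\to a_p\to b_{p+1}$ would be an obstacle. Hence $p\le q$, and $\E N(X)\le q=N(s_R)$, which gives~\eqref{eq:N}.

Assume now that $s_L$ has no obstacle. If $q\ge p+2$, then $b_q<d$ and $a_{q-1}<e\le s_L$, so $a_{q-1}\to b_q\to a_q$ would be an obstacle. Three cases remain.
\begin{itemize}
\item If $q\le p$, then $\E N(X)\le p$.
\item If $q=p+1$ and $p\ge1$, then $s_L<a_1<\theta$, so $\delta(s_L,m)=1$. In~\eqref{eq:EN} we bound $\Pr(X<a_1)$ by $\mu$ and the $2p$ other terms by $1/2$. This gives $\E N(X)\le p+\mu$.
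\item If $q=1$ and $p=0$, then $b_1<d$, so $a_1$ exists, and $a_1<e$. As $a_0\to b_1\to a_1$ is not an obstacle, we have $s_L<a_0$ and $\Pr(X>b_1)\le\Pr(X<a_0)$. Hence $\delta(s_L,m)=1$ and $\E N(X)\le\mu$.
\end{itemize}
In each case~\eqref{eq:N} holds for $s_L$.

\medskip
\noindent\emph{Step 2: at most one candidate has an obstacle.}
Suppose that $a\to b\to c$ is an obstacle to $s_L$ and that $b'\to a'\to c'$ is an obstacle to $s_R$. Since $a'<b^+\le d<c'$, the forward arc $a'\to c'$ covers $b^+$, and so $f_{a'}(b^+)\le f_{a'}((a')^-)$. If $a<a'$, this contradicts Lemma~\ref{lem:spiral}(i) for the arc $a\to b$, with $t=a'$ and $s=(a')^-$. Hence $a'\le a$. By symmetry, $b'\le b$.

Now~\eqref{eq:beyond} gives $s_L<a'\le a$ and $s_R>b\ge b'$. In both obstacles it is thus the inequality between probabilities that holds. We obtain
\[
\Pr(X<a')\le\Pr(X<a)<\Pr(X>b)\le\Pr(X>b')<\Pr(X<a'),
\]
a contradiction.

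\medskip
\noindent\emph{Step 3: the bound on the bonus.}
One of the candidates maximizes $f_m$ on $W$, say $s_L$ by symmetry. If $s_L$ has no obstacle, we take $s=s_L$. Otherwise we take $s=s_R$, which is safe by Steps 1 and 2. In that case let $a\to b\to c$ be an obstacle to $s_L$. The backward arc $b\to c$ covers $s_L$, so $f_b(s_L)\le f_b(b^+)$. As $m<b^+\le d$,
\[
f_m(s_R)\ge f_m(b^+)\ge f_m(s_L)-(b-m)(b^+-s_L)\ge f_m(s_L)-n^2 .
\]
In both cases $f_m(s)\ge f_m(w)-n^2$ for all $w\in W$, and hence $\varphi(s)\ge\varphi(w)-2n^2$.
\end{proof}

The choice between $s_L$ and $s_R$ may depend on the bonuses of other slots. We therefore obtain the bonuses from a fixed point, following the idea of Gale's equilibrium theorem for indivisible goods~\cite{G84} (see also~\cite{Su99}).

\begin{lemma}\label{lem:fixed}
There are a vector $\varphi$ and a schedule $S$ such that, for every task $j$, the slot $C_j(S)$ is safe for $j$ under $\varphi$.
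\end{lemma}
\begin{proof}
Let $U_{js}$ be the set of all $\varphi\in\mathbb R^n$ under which $s$ is safe for $j$ and $\varphi(s)>\max_{w\in W_j}\varphi(w)-3n^2$. This set is open. Indeed, only finitely many sequences of cuts can be spirals, each of them is a spiral for a closed set of vectors $\varphi$, and once the sequence is fixed,~\eqref{eq:safe} does not involve $\varphi$.

By Lemma~\ref{lem:safe}, the sets $U_{j1},\dots,U_{jn}$ cover $\mathbb R^n$ for each $j$. Take a partition of unity, that is, continuous functions $x_{js}\ge0$ such that $\sum_sx_{js}=1$ and $x_{js}$ vanishes outside $U_{js}$. The \emph{load} of slot $s$ is $\Lambda_s(\varphi)=\sum_jx_{js}(\varphi)$. The loads add up to $n$.

Let $B=3n^3$, and consider the continuous map from $[0,B]^n$ to itself that replaces each $\varphi(s)$ by the point of $[0,B]$ closest to $\varphi(s)+1-\Lambda_s(\varphi)$. By Brouwer's theorem it has a fixed point $\varphi$. At this point, slots of load above $1$ have bonus $0$, and slots of load below $1$ have bonus $B$.

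Suppose that some load differs from $1$. Then slots of both kinds exist, so two consecutive values in the sorted list of bonuses differ by at least $3n^2$. Let $Z$ be the set of slots above this gap. They have positive bonuses, hence loads at most $1$, and $Z$ contains a slot of load below $1$. The total load of $Z$ is thus smaller than $|Z|$. On the other hand, if $W_j$ meets $Z$, then $x_{js}(\varphi)=0$ for all $s\notin Z$, by the definition of $U_{js}$. This applies to the $|Z|$ tasks that $\V_1$ puts in $Z$, so the total load of $Z$ is at least $|Z|$, a contradiction.

The matrix $(x_{js}(\varphi))$ is therefore doubly stochastic. By the Birkhoff--von Neumann theorem, its support contains a permutation, which is the required schedule.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\varphi$ and $S$ as in Lemma~\ref{lem:fixed}. Safe slots belong to the windows, so $S$ fulfills both consistency axioms. Fix a date $y$ and a spiral from $y+\frac12$, which exists by Lemma~\ref{lem:spiral}. We add up~\eqref{eq:safe} over the tasks, with $s=C_j(S)$. By~\eqref{eq:sym}, this gives
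\[
2k_y(S)-2M_y\ \le\ \sum_j\lambda(C_j(S))-\E\sum_j\lambda(X_j).
\]
The right-hand side is $0$, because $S$ and all the preferred schedules use each slot exactly once. Hence $k_y(S)\le M_y$. Lemmas~\ref{lem:M} and~\ref{lem:unanimity} complete the proof.
\end{proof}

Together with Proposition~\ref{prop:lower}, this shows that the axioms cost a deterministic rule nothing in the worst case.

\begin{corol}
The best uniform ratio of a deterministic rule is $2$, whichever subset of the four axioms is required. In particular, every profile has one schedule that fulfills all four axioms and is $2$-approximate for the tardiness and for the footrule under every calendar.
\end{corol}

\subsection{Using only the slots proposed by the voters}

One could ask for more than consistency, namely that each task occupies a slot in which some voter has put it. No constant ratio is then possible. This also explains why Proposition~\ref{prop:main} cannot be obtained by selecting a voter.

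\begin{prop}\label{prop:support}
For every $v\ge3$ there is a profile with $v$ voters and $n=2v^2+1$ tasks with the following property. If $C_j(S)\in\{C_j(\V_1),\dots,C_j(\V_v)\}$ for all $j$, then $k_y(S)>\frac{v-2}4\,\OPT_y$ at some date $y$.
\end{prop}
\begin{proof}
Split the slots $2,\dots,n$ into $v$ blocks of $2v$ consecutive slots. Name the slots of block $i$ as $s_{i,1},\dots,s_{i,2v}$, so that those with an odd second index form the first half of the block. Let $s_{i,0}=1$. There is one task $z$, and one task $(i,r)$ for each $1\le i\le v$ and $1\le r\le2v$. Voter $i$ puts each $(i,r)$ in slot $s_{i,r-1}$, puts $z$ in slot $s_{i,2v}$, and puts each $(i',r)$ with $i'\ne i$ in slot $s_{i',r}$.

Let $S$ be as in the statement. It puts $z$ in $s_{i,2v}$ for some $i$. This forces $(i,2v)$ into $s_{i,2v-1}$ and, by induction, each $(i,r)$ into $s_{i,r-1}$. Let $y$ be the date between the two halves of block $i$. The $v-1$ tasks $(i,r)$ with $r\ge3$ odd are scheduled after $y$ and have $F_j(y)=1-1/v$. Hence $k_y(S)\ge(v-1)^2/v>v-2$.

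Task $z$ contributes at most $1/2$ to $M_y$. The $2v$ tasks $(i,r)$ and the $v-1$ tasks $(i',1)$ with $i'\neq i$ contribute at most $1/v$ each. Every other task stays in its own block for all voters, and contributes $0$. By Proposition~\ref{prop:main}, $\OPT_y\le M_y<4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how well one collective schedule of unit tasks can serve all dates, or equivalently all calendars, under Order Preferences. For deterministic rules the optimal ratio is $2$, and it stays $2$ when all inferred release dates, deadlines and precedences are enforced. For randomized rules it is $3/2$, and either consistency axiom brings it back to $2$. For the total tardiness alone, no consistent rule has a better worst case ratio than the choice of the best voter.

The main question left open is whether a schedule as in Proposition~\ref{prop:main} can be found in polynomial time. The proposition guarantees that the assignment problem restricted to the windows, with the $n-1$ additional linear constraints $k_y\le M_y$, has an integer solution, but our proof reaches this solution through Brouwer's theorem. It would also be interesting to find the best deterministic uniform ratio for each fixed number of voters, and to know which of these guarantees extend to tasks of different lengths.

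\end{document}
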